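# Blind Separation of Positive Sources by Online Gradient Search: Global Convergence with Probability One

Claude

*Autonomous unpublished manuscript*

**Independent sources that are nonnegative and well grounded can be separated by rotating the whitened observations until no output is negative. Oja and Plumbley proposed a gradient rule for this rotation and stated that its averaged flow converges globally. With three or more sources, however, that flow can have stationary points at which the sources remain mixed. We prove that global convergence does hold for the discrete-time online rule with a constant learning rate. In every dimension, for every finite batch size, and from every orthogonal initial matrix except the $n!$ whose outputs are all nonpositive, the rule converges with probability one to an exact separating matrix. No assumption is added on the source distributions; if they are unbounded, samples outside a fixed ball are skipped. After $k$ steps the error is of order $1/k$ in probability when the densities are bounded below near zero, and this order cannot be improved. The error decays geometrically when each source vanishes with positive probability.**

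## 1 Introduction

In the basic model of independent component analysis (ICA), one observes samples of

$$x=As, \tag{1.1}$$

where $A$ is an unknown nonsingular $n\times n$ matrix, $n\ge2$, and the sources $s_1,\dots,s_n$ are independent with unit variance. Whitening turns $x$ into a vector $z$ that is an orthogonal transform of $s$. It remains to find an orthogonal $W$ for which the outputs $y=Wz$ are the sources in some order.

Throughout this letter the sources are also *nonnegative* and *well grounded*: $\Pr(s_j<0)=0$, and $\Pr(s_j<\delta)>0$ for all $\delta>0$. Separation can then be recognized from the signs of the outputs (Plumbley, 2002).

**Theorem 1.** *For such sources and an orthogonal matrix $U$, the vector $Us$ is nonnegative with probability one if and only if $U$ is a permutation matrix.*

Write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$, entry by entry. Theorem 1 suggests minimizing

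$$J=E|y^-|^2 \tag{1.2}$$

over the orthogonal matrices. Oja and Plumbley (2004) derived a gradient rule for this cost, of the equivariant form of Cardoso and Laheld (1996). Its averaged flow is

$$\frac{dW}{dt}=E\{\Omega(y)\}W,\qquad \Omega(y)=y^-y^T-y(y^-)^T. \tag{1.3}$$

Their main theorem states that $J$ decreases strictly along this flow unless the outputs are all nonnegative or all nonpositive. They conclude that the search finds the sources. A short example in section 2 shows that the theorem fails as stated for $n\ge3$.

To our knowledge, later work has not supplied the missing guarantee. The abstracts of Ye (2006) and Ye, Fan, and Liu (2006) report conditions for global and monotonic convergence of discrete-time versions. By the same example, neither convergence nor monotonicity of $J$ shows by itself that the limit separates the sources. Pehlevan, Mohan, and Chklovskii (2017) and Lipshutz, Pehlevan, and Chklovskii (2022) derived other online networks for the problem and tested them numerically. For the related model with a nonnegative mixing matrix, Cai, Ding, Li, and Huang (2026) prove global convergence in the sense that the iterates have a limit.

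The key result of this letter, theorem 4, is that the desired guarantee holds if the expectation in equation 1.3 is replaced by fresh samples and the learning rate is kept constant. The iterates then converge with probability one to a separating matrix. The only exceptional initial points are the $n!$ matrices whose outputs are the sources with all signs reversed, and there the rule does not move. Theorem 5 adds the rate of convergence.

The plan of the proof is to show that the iterates can reach a solution from anywhere, and that once near it they are likely to be captured. Wojtowytsch (2023) used this plan for stochastic gradient descent whose noise vanishes at the minima. He assumes noise in all directions and a Łojasiewicz inequality near the minima. Neither is available here. Binary sources allow only finitely many moves at each step, and well-groundedness allows $J$ to be arbitrarily flat at its minima. Our contribution is to prove both parts from the structure of the rule.

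Section 2 defines the online rule. Section 3 shows that a separating matrix can be reached, and section 4 constructs a Lyapunov function near it. Section 5 combines these into the convergence theorem. Section 6 gives rates and examples, and section 7 discusses the scope of the results.

## 2 Prewhitening and the Online Rule

As in Oja and Plumbley (2004), we whiten with the exact covariance matrix and keep the mean. Thus $z=\Sigma_x^{-1/2}x=Qs$ with $Q$ orthogonal, and $|z|=|s|$.

Fix a radius $R$ that is *admissible*, meaning that

$$\Pr(|s|<R\text{ and }s_j>0\text{ for all }j)>0.$$

Every sufficiently large $R$ is admissible. We call the sources *finely grounded* if $\Pr(0<s_j<\delta)>0$ for all $j$ and all $\delta>0$. Well-grounded sources with densities have this property. For finely grounded sources, every $R>0$ is admissible.

The samples are drawn independently, and a sample is accepted if $|z|<R$. For bounded sources, $R$ can be chosen so that all samples are accepted. At step $k$ we take $b\ge1$ new accepted samples $z_{k1},\dots,z_{kb}$ and put

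$$\tilde W=W_k+\frac{\gamma}{b}\sum_{r=1}^b\Omega(W_kz_{kr})\,W_k,\qquad W_{k+1}=(\tilde W\tilde W^T)^{-1/2}\tilde W. \tag{2.1}$$

This is the update 5.5 of Oja and Plumbley, followed by their orthonormalization 4.6, with a fresh batch at each step. We assume $0<\gamma R^2<1$.

Dividing the sources by $R$ and multiplying $\gamma$ by $R^2$ leaves the iterates unchanged. In the proofs we therefore take $R=1$ and $0<\gamma<1$. We write $\xi$ for the rescaled source vector and $s$ for an accepted sample, which has the law of $\xi$ given $|\xi|<1$. The matrices $U_k=W_kQ$ form a Markov chain with transition

$$U\mapsto\operatorname{rot}(K)U,\qquad K=\gamma\operatorname{avg}\Omega(Us),\qquad \operatorname{rot}(K)=(I+KK^T)^{-1/2}(I+K), \tag{2.2}$$

where avg is the average over the batch. Let $\mathcal P$ be the set of permutation matrices. These are exactly the nonnegative orthogonal matrices, since orthogonal nonnegative vectors have disjoint supports.

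By admissibility, the support of $\xi$ contains a point $t$ with positive entries and $|t|<1$. This support is a product of sets that contain zero. Hence every vector obtained from $t$ by setting some entries to zero lies in the support of $s$. In particular the points $t_je_j$ do, so the continuous function $J(U)=E|(Us)^-|^2$ is positive outside $\mathcal P$.

We collect some elementary facts, writing $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. An eigenvalue $i\lambda$ of a skew-symmetric $K$ becomes the eigenvalue $e^{i\arctan\lambda}$ of $\operatorname{rot}(K)$. Therefore, in either norm,

$$\|\operatorname{rot}(K)-I\|\le\|K\|,\qquad \|\operatorname{rot}(K)-I-K\|\le\tfrac12\|K\|^2. \tag{2.3}$$

Since $\Omega(y)=y^-(y^+)^T-y^+(y^-)^T$, we have

$$\|\Omega(y)\|=\sqrt2\,\|\Omega(y)\|_2=\sqrt2\,|y^+||y^-|,\qquad \Omega(\pm Py)=\pm P\Omega(y)P^T\quad(P\in\mathcal P). \tag{2.4}$$

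Thus $P^TU_k$ obeys the same rule as $U_k$, while $-P^TU_k$ obeys the rule with $K$ replaced by $-K$.

Finally, if $U$ is orthogonal and $\epsilon=\|U-I\|$, then

$$\|2I-U-U^T\|=\|(U-I)^T(U-I)\|\le\epsilon^2. \tag{2.5}$$

So $U-I$ is within $\epsilon^2/2$ of a skew-symmetric matrix. The positive and negative off-diagonal parts of $U$ therefore each have norm $\epsilon/\sqrt2+O(\epsilon^2)$.

The following example shows why the sampling matters. Let $n\ge3$, let the sources be identically distributed, and take the orthogonal matrix

$$U=\tfrac2n\mathbf 1\mathbf 1^T-I. \tag{2.6}$$

It commutes with all permutations, so the outputs are exchangeable, whether or not samples are skipped. Hence $E\{y_i^-y_j\}=E\{y_j^-y_i\}$ and $E\{\Omega(y)\}=0$. The averaged flow stays at this point forever, although every output takes both signs. The argument of Oja and Plumbley uses a row of $U$ whose entries have one sign, and this matrix has no such row. The online rule is moved by any single sample near $t_je_j$.

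## 3 Reaching a Separating Matrix

Put $\eta=\gamma/b<1$. The batch $(s,0,\dots,0)$ acts by the map

$$T_s(U)=\operatorname{rot}\big(\eta\,\Omega(Us)\big)U.$$

Call a closed set of orthogonal matrices *invariant* if $T_s$ maps it into itself for every $s$ in the support of the accepted samples.

In this section $v_j=Ue_j$ denotes a column of $U$. If $v_j\ge0\ge v_l$, these two columns have disjoint supports, and we let $U_\theta$ be the matrix obtained by the replacement

$$(v_j,v_l)\mapsto(v_j\cos\theta-v_l\sin\theta,\ \ v_j\sin\theta+v_l\cos\theta). \tag{3.1}$$

We first treat infinitesimal steps, using the standard device of a quadratic penalty.

**Lemma 1.** *Let $\mathcal K$ be a closed set of orthogonal matrices, one of which has a nonnegative column. Suppose that*

*(a) $\mathcal K$ is forward invariant under each flow $\dot U=\Omega(v_j)U$, $j=1,\dots,n$;*

*(b) whenever $U\in\mathcal K$ and $v_j\ge0\ge v_l$, we have $U_\theta\in\mathcal K$ for some $\theta\in(0,\pi/2)$.*

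*Then $\mathcal K$ contains a permutation matrix.*

**Proof.** Let $S$ be a maximal set of indices such that some matrix in $\mathcal K$ has $v_j\ge0$ for all $j\in S$. It is nonempty. If it contains all indices, we are done. Otherwise fix $l\notin S$ and put

$$\phi_j=|v_j^-|^2,\qquad \Phi=\sum_{j\in S}\phi_j,\qquad \phi^*=\min\{\phi_l(U):U\in\mathcal K,\ \Phi(U)=0\}.$$

Maximality gives $\phi^*>0$. Also $\phi^*<1$, because from a matrix with $\Phi=0$ and $\phi_l=1$, property (b) produces one with $\Phi=0$ and $\phi_l=\cos^2\theta$.

For $\lambda>0$, take a minimizer of $\phi_l+\lambda\Phi$ over $\mathcal K$. Its value is at most $\phi^*$. Every limit point of these minimizers as $\lambda\to\infty$ therefore has $\Phi=0$ and $\phi_l=\phi^*$. Along the minimizers, it follows that

$$\phi_l\to\phi^*,\qquad\lambda\Phi\to0. \tag{3.2}$$

For skew-symmetric $Z$, the derivative of $\phi_j$ in the direction $ZU$ is $-2v_j^-\cdot Zv_j=-\langle Z,\Omega(v_j)\rangle$. At a minimizer put

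$$\Gamma=\Omega(v_l)+\lambda\sum_{j\in S}\Omega(v_j).$$

By (a), $\langle\Omega(v_j),\Gamma\rangle\le0$ for all $j$. Since $\Gamma$ is a positive combination of such matrices $\Omega(v_j)$, we obtain $\Gamma=0$.

Let $H$ be the diagonal matrix with ones where $v_l$ is positive and zeros elsewhere. Prescribe

$$Zv_l=Hv_l-(v_l^THv_l)v_l,\qquad Zv_j=-Hv_j+\sum_{i\in S}(v_i^THv_j)v_i\quad(j\in S).$$

For $i,j\in S$, these formulas give $v_l^TZv_l=v_i^TZv_j=0$ and $v_j^TZv_l=-v_l^TZv_j$. Hence $Z$ extends to a skew-symmetric matrix. As $Hv_l=v_l^+$, the equation $\langle Z,\Gamma\rangle=0$ reads

$$\phi_l(1-\phi_l)=\lambda\sum_{j\in S}\Big[v_j^-\cdot Hv_j-\sum_{i\in S}(v_i^THv_j)(v_j^-\cdot v_i)\Big]. \tag{3.3}$$

The first term in the bracket is nonpositive. The term $i=j$ has absolute value at most $\phi_j$. For $i\ne j$, the entrywise products of $v_i$ and $v_j$ sum to zero, so their absolute values sum to $2(v_i^+\cdot v_j^-+v_i^-\cdot v_j^+)$. Thus

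$$|v_i^THv_j|\le2(|v_i^-|+|v_j^-|),\qquad |v_j^-\cdot v_i|\le|v_j^-|.$$

The right side of equation 3.3 is consequently at most $4n\lambda\Phi$. By equation 3.2, $\phi^*(1-\phi^*)\le0$, a contradiction. ∎

We can now pass to steps of fixed size.

**Theorem 2.** *There is an $\eta_0>0$, depending only on the support of the accepted samples, with the following property. If $\eta<1$ and $\eta\le\eta_0$, every invariant set not contained in $-\mathcal P$ contains a permutation matrix. For finely grounded sources one may take $\eta_0=1$.*

**Proof.** Let $\mathcal K$ be such a set. The first two steps hold for all $\eta<1$.

*Step 1: some matrix in $\mathcal K$ has a nonnegative column.* A matrix outside $-\mathcal P$ has a column $v_j$ with a positive entry. Unless this column is already nonnegative, write it as $p\cos\omega-q\sin\omega$. Here $p$ and $q$ are nonnegative unit vectors with disjoint supports, and $0<\omega<\pi/2$. The map $T_{t_je_j}$ preserves this form and replaces $\omega$ by

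$$\omega-\arctan(\eta t_j^2\sin\omega\cos\omega)\in(0,\omega).$$

Under iteration $\omega\to0$, and $\mathcal K$ is compact.

*Step 2: if $\mathcal K$ comes within a distance $r(n)>0$ of $\mathcal P$, it meets $\mathcal P$.* By equation 2.4, we may work near $I$. Let $U$ be the point of $\mathcal K$ nearest to $I$, and suppose that $\epsilon=\|U-I\|$ is small and positive. Some column has $\beta=|v_j^-|\ge\epsilon/(2\sqrt n)$. Since $U^Tv_j=e_j$, equation 2.5 gives

$$\operatorname{tr}(\Omega(v_j)U)=v_j^-\cdot(U^T-U)v_j\ge2\beta^2-\epsilon^2\beta.$$

Put $g=\eta t_j^2<1$ and $K=g\Omega(v_j)$. By equations 2.3 and 2.4,

$$\|T_{t_je_j}(U)-I\|^2-\epsilon^2\le-2\operatorname{tr}(KU)+(1+\epsilon)\|K\|^2\le-2g\beta\big[(1-\epsilon)\beta-\epsilon^2\big].$$

This is negative when $\epsilon$ is below a bound that depends only on $n$, which contradicts the choice of $U$.

*Step 3: finely grounded sources.* For fixed $s$, the field $\Omega(Us)U$ is Lipschitz on the orthogonal group, and

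$$\operatorname{rot}(g\Omega(Us))U=U+g\Omega(Us)U+O(g^2).$$

By the usual error bound for Euler's method, the iterates of this map approximate the flow $\dot U=\Omega(Us)U$ as $g\to0$. The approximation is uniform in the initial point and on bounded time intervals.

For finely grounded sources, the support contains arbitrarily small positive multiples of each $e_j$. Hence $\mathcal K$ has property (a) of lemma 1. If $v_j\ge0\ge v_l$ and $s=t_je_j+t_le_l$, then $T_s(U)=U_\theta$ with $\theta=\arctan(\eta t_jt_l)$. This gives (b), and the lemma applies.

*Step 4: general sources.* If no $\eta_0$ exists, there are $\eta_m\to0$ and corresponding invariant sets $\mathcal K_m\not\subset-\mathcal P$ that miss $\mathcal P$. A subsequence converges in the Hausdorff metric to a compact set $\mathcal K$. By steps 1 and 2, this set contains a matrix with a nonnegative column and misses $\mathcal P$.

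By the Euler approximation, $\mathcal K$ is forward invariant under $\dot U=\Omega(Us)U$ for every $s$ in the support. Taking $s=t_je_j$ gives (a). For (b), take $s=t_je_j+t_le_l$. For small $\theta\ge0$, the matrix $\Omega(U_\theta s)$ is a positive multiple of $v_jv_l^T-v_lv_j^T$, which generates the rotation 3.1. The flow therefore moves along $U_\theta$ with $\theta$ increasing. Lemma 1 now gives a contradiction. ∎

## 4 A Local Lyapunov Function

Near $I$, some outputs may be negative far more often than others. An error caused by one output can then exceed the progress made by all the rest. We need a function for which each output compensates for its own errors.

Let $\epsilon=\|U-I\|$ be small. Write the rows of $U$ as

$$u_i=d_ie_i+q_i-m_i,\qquad\nu_i=|m_i|,$$

where $q_i$ and $m_i$ are the positive and negative off-diagonal parts. Their entries are $q_{ij}$ and $m_{ij}$, and $1-\epsilon\le d_i\le1$.

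Put $\Lambda=8n^{n+1}$. For an arrangement $w$ of the numbers $1,\Lambda,\dots,\Lambda^{n-1}$ and a small $\kappa>0$, define

$$V_w(U)=\frac12\sum_i|q_i|^2+\frac\kappa2\sum_iw_i\nu_i^2,\qquad V=\min_wV_w. \tag{4.1}$$

A minimizing arrangement gives the larger weights to the smaller $\nu_i$. In this section, $C$ and the constants implied by $O(\cdot)$ depend only on $n$.

The first lemma concerns a single sample.

**Lemma 2.** *Let $\epsilon$ and $\kappa$ be sufficiently small, depending on $n$. Let $\Delta\ge0$ be such that $w_j>w_i$ implies $\nu_j\le\nu_i+\Delta$. For $s\ge0$ with $|s|\le1$, put $y=Us$ and $\sigma_i=\sum_js_j\min(q_{ij},\nu_i)$. Then*

$$\langle\nabla V_w(U),\Omega(y)U\rangle\le\sum_iy_i^-\Big[-y_i^--\frac\kappa2\,m_i\cdot s+C\big(\epsilon\nu_i+\epsilon|y^-|+\kappa\Delta+\kappa\sigma_i\big)\Big]. \tag{4.2}$$

**Proof.** Row $j$ of $\nabla V_w$ is $q_j-\kappa w_jm_j$, and row $j$ of $\Omega(y)U$ is $y_j^-s-y_j\sum_iy_i^-u_i$. The left side of equation 4.2 is thus $\sum_iy_i^-(A_i+\kappa B_i)$, where

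$$A_i=q_i\cdot s-\sum_jy_j\,q_j\cdot u_i,\qquad B_i=-w_i\,m_i\cdot s+\sum_jw_jy_j\,m_j\cdot u_i.$$

Fix $i$ with $y_i<0$. Then $\nu_i>0$ and

$$m_i\cdot s-q_i\cdot s=y_i^-+d_is_i\ge y_i^-. \tag{4.3}$$

Let $S=\{j:y_j>0\}$ and $\zeta=\epsilon(\nu_i+|y^-|)$. The terms with $j\notin S$ contribute $O(\zeta)$ to $A_i$ and $B_i$. For $j\in S$ put

$$\alpha_j=q_j\cdot u_i^+,\qquad\beta_j=m_j\cdot u_i^+,\qquad c_j=\min(\alpha_j,\beta_j),$$

and let $\rho=\sum_{j\in S}c_jy_j\ge0$. Orthogonality of rows $i$ and $j$ says that

$$d_jU_{ij}+\alpha_j-\beta_j=(q_j-m_j)\cdot m_i.$$

The right side has absolute value at most $\epsilon\nu_i$. Taking the positive and negative parts of $\alpha_j-\beta_j$ gives

$$|\alpha_j-c_j-d_jm_{ij}|\le\epsilon\nu_i,\qquad|\beta_j-c_j-d_jq_{ij}|\le\epsilon\nu_i. \tag{4.4}$$

*The term $A_i$.* We have $q_j\cdot u_i=\alpha_j+O(\zeta)$ for $j\in S$, and $|d_jy_j^+-s_j|\le2\epsilon$ for all $j$. Equations 4.3 and 4.4 yield

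$$A_i=q_i\cdot s-m_i\cdot s-\rho+O(\zeta)\le-y_i^--\rho+C\zeta. \tag{4.5}$$

*A bound on the $\beta_j$.* With $X=m_i\cdot s+\rho+\zeta$, we claim that

$$\sum_{j\in S}\beta_jy_j\le\tfrac12\Lambda X. \tag{4.6}$$

Put $\tilde\beta_j=\beta_j+\epsilon\nu_i>0$ and $x_j=\tilde\beta_jy_j$. The identity $s=U^Ty$ gives

$$d_jy_j\le s_j+\epsilon|y^-|+\sum_{l\in S}m_{lj}y_l.$$

By equation 4.4, $x_j\le c_jy_j+q_{ij}d_jy_j+2\epsilon\nu_i$. By equation 4.3, $q_{ij}s_j\le m_i\cdot s$. Together these give

$$x_j\le2X+\sum_{l\in S}M_{jl}x_l,\qquad M_{jl}=\frac{q_{ij}m_{lj}}{\tilde\beta_l}. \tag{4.7}$$

The definition of $\beta_l$ shows that $0\le M_{jl}\le1$. Equation 4.4 gives $q_{ij}\le2\tilde\beta_j$, so also $M_{jl}\le2\epsilon\tilde\beta_j/\tilde\beta_l$. The product of the entries of $M$ around any cycle is therefore at most $2\epsilon$.

Every walk of length $n$ in $S$ contains a cycle. Hence the row sums of $M^n$ are at most $2\epsilon n^n$, which is at most $1/2$ for small $\epsilon$. Iterating equation 4.7 $n$ times gives

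$$\max_jx_j\le2n^nX+\tfrac12\max_jx_j.$$

Thus $\sum_jx_j\le4n^{n+1}X$, which proves equation 4.6.

*The term $B_i$.* For $j\in S$ we use $m_j\cdot u_i\le\beta_j$. If $w_j<w_i$, then $w_j\le w_i/\Lambda$, so by equation 4.6 these indices contribute at most $w_iX/2$ in total. If $w_j>w_i$, then $\beta_j\le\nu_j\le\nu_i+\Delta$. Combining this with equation 4.4 and $y_j\le\min(1,s_j+\epsilon)$ gives

$$\beta_jy_j\le c_jy_j+s_j\min(q_{ij},\nu_i)+2\epsilon\nu_i+\Delta.$$

Since $w_i\ge1$, we conclude that

$$B_i\le-\tfrac12m_i\cdot s+C(\rho+\zeta+\Delta+\sigma_i).$$

Multiply by $\kappa$ and add equation 4.5. For small $\kappa$ the coefficient of $\rho$ is negative, and equation 4.2 follows. ∎

The next lemma uses independence to control the error terms on average.

**Lemma 3.** *There are a constant $C_*$ and, for each $\delta>0$, a constant $C_\delta$, depending on the source law, with the following property. For every vector $u$, with $\nu=|u^-|$ and $Y=(u\cdot s)^-$,*

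$$\nu\,E\{Y\}\le C_*E\{Y\,u^-\cdot s\}, \tag{4.8}$$

$$E\Big\{Y\sum_js_j\min(u_j^+,\nu)\Big\}\le\delta\nu\,E\{Y\}+C_\delta E\{Y^2\}. \tag{4.9}$$

**Proof.** We may assume $\nu>0$. Fix a vector $\tau$ with $|\tau|<1$ and $\tau_l>t_l$ for all $l$. Put $c=\min_lt_l/(2\sqrt n)$, and choose $j$ with $u_j^-\ge\nu/\sqrt n$. The event

$$\mathcal B=\{\xi\le\tau,\ \xi_j\ge t_j/2\}$$

has probability at least some $p>0$ that does not depend on $j$. On this event $|\xi|<1$ and $u^-\cdot\xi\ge c\nu$.

The function $F=(c\nu-u^+\cdot\xi)^+$ is nonincreasing in each coordinate and does not involve $\xi_j$. Conditioning on $\mathcal B$ keeps the coordinates independent and makes those other than $\xi_j$ stochastically smaller. Hence $E\{F;\mathcal B\}\ge pE\{F\}$. Now $(u\cdot\xi)^-$ is at most $F$ where $u^-\cdot\xi<c\nu$, and at least $F$ on $\mathcal B$. Consequently

$$E\{Y;\,u^-\cdot s<c\nu\}\le p^{-1}E\{Y;\,u^-\cdot s\ge c\nu\}.$$

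This proves equation 4.8 with $C_*=(1+p^{-1})/c$.

For equation 4.9, fix any $j$ with $u_j>0$. Form $\xi'$ from $\xi$ by replacing $\xi_j$ with an independent copy. Suppose that $|\xi|<1$, $u\cdot\xi<0$, $\xi_j\ge\delta$, and $\xi_j'\le\delta/2$. Then $|\xi'|<1$ and

$$\big[(u\cdot\xi')^-\big]^2\ge\big[(u\cdot\xi)^-+u_j\xi_j/2\big]^2\ge2(u\cdot\xi)^-u_j\xi_j.$$

Taking expectations gives

$$2\Pr(\xi_j\le\delta/2)\,E\{Yu_js_j;\,s_j\ge\delta\}\le E\{Y^2\}.$$

The probability on the left is positive by well-groundedness. The event $s_j<\delta$ contributes at most $\delta\nu E\{Y\}$ to term $j$ of equation 4.9. Sum over $j$ and replace $\delta$ by $\delta/n$. ∎

The same function $V$ now gives attraction to $\mathcal P$ and repulsion from $-\mathcal P$.

**Theorem 3.** *Let $0<\gamma<1$ and let $K$ be as in equation 2.2. Put $U'=\operatorname{rot}(K)U$ and $U''=\operatorname{rot}(-K)U$. There are $\kappa,\epsilon_0,c>0$ such that $\epsilon^2/5\le V(U)\le\epsilon^2/2$ for $\epsilon\le3\epsilon_0$ and, for $0<\epsilon\le\epsilon_0$,*

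$$E\{V(U')\}\le V(U)-cJ(U), \tag{4.10}$$

$$E\Big\{\frac1{V(U'')}\Big\}\le\frac1{V(U)}-\frac{cJ(U)}{V(U)^2}. \tag{4.11}$$

**Proof.** Take $\kappa\Lambda^{n-1}\le1$. The bounds on $V$ follow from its definition and the remark after equation 2.5.

Put $h^2=\operatorname{avg}|y^-|^2$, so that $\|K\|\le\sqrt2\gamma h$. Regarded as a function on all matrices, $V_w$ has a 1-Lipschitz gradient, whose norm at $U$ is at most $\epsilon$. By equation 2.3,

$$\big|V_w(\operatorname{rot}(\pm K)U)-V_w(U)\mp\langle\nabla V_w(U),KU\rangle\big|\le(1+\epsilon)\gamma^2h^2. \tag{4.12}$$

If $w$ is minimizing at $U$, then $V(U')-V(U)\le V_w(U')-V_w(U)$. If $w$ is minimizing at $U''$, then $V(U)-V(U'')\le V_w(U)-V_w(U'')$. Each $\nu_i$ changes by at most $\sqrt2h$ in one step, so in both cases lemma 2 applies at $U$ with $\Delta=3h$.

Average equation 4.2 over the batch and use equation 4.12. Both differences are then at most

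$$-\gamma(1-\gamma-C\epsilon-C\kappa)h^2+\gamma\operatorname{avg}\sum_iy_i^-\Big(-\frac\kappa2m_i\cdot s+C\epsilon\nu_i+C\kappa\sigma_i\Big).$$

For small $\epsilon$ and $\kappa$ this is at most $L-G$, where $c_0=(1-\gamma)/20$ and

$$G=\gamma\operatorname{avg}\sum_iy_i^-\Big(c_0y_i^-+\frac\kappa2m_i\cdot s\Big),\qquad L=C\gamma\operatorname{avg}\sum_iy_i^-(\epsilon\nu_i+\kappa\sigma_i).$$

Lemma 3, applied to each row, gives

$$E\{L\}\le C\gamma\sum_i\Big[(\epsilon+\kappa\delta)C_*E\{y_i^-\,m_i\cdot s\}+\kappa C_\delta E\{(y_i^-)^2\}\Big].$$

Choose first $\delta$, then $\kappa$, and then $\epsilon_0$ so small that $E\{L\}\le E\{G\}/4$.

We also have $y_i^-\le m_i\cdot s\le\nu_i$, $\sigma_i\le n\nu_i$, and $\sum_i\nu_i^2\le\epsilon^2$. Hence $G\le(c_0+\kappa/2)\epsilon^2$ and $L\le C(\epsilon+\kappa)\epsilon^2$. The choices can therefore also ensure that $G,L\le\epsilon^2/10\le V/2$, where $V=V(U)$. It follows that

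$$V(U')-V\le L-G,\qquad\frac1{V(U'')}-\frac1V\le\frac{L-G}{V(V+G-L)}\le\frac{2L-\frac23G}{V^2}.$$

Since $E\{G\}\ge\gamma c_0J(U)$, both assertions hold with $c=\gamma c_0/6$. ∎

## 5 Global Convergence of the Online Algorithm

We state the main result in the original units.

**Theorem 4.** *Let the sources be independent, nonnegative, well grounded, and of unit variance. Let $R$ be admissible, $b\ge1$, and $0<\gamma<1/R^2$. If the sources are not finely grounded, assume also that $\gamma R^2/b\le\eta_0$, with $\eta_0$ from theorem 2. Run the rule 2.1 from any orthogonal $W_0$ with $W_0Q\notin-\mathcal P$.*

*Then, with probability one, $W_k$ converges to a matrix $W_\infty$ for which $W_\infty z$ is a permutation of the sources. The $n!$ excluded initial matrices are fixed points of the rule.*

**Proof.** At a matrix in $-\mathcal P$, every sample has $y^+=0$, so $K=0$. Now let $U_0\notin-\mathcal P$. Take $\epsilon_0$ from theorem 3, so small that the closed balls of radius $3\epsilon_0$ around the points of $\mathcal P\cup-\mathcal P$ are disjoint. We use the stopped supermartingale method of stochastic stability theory (Kushner, 1967).

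*Repulsion from $-\mathcal P$.* For $P\in\mathcal P$ we have $Us\le(U+P)s$, and hence $|y^+|\le\|U+P\|_2$. Equations 2.3 and 2.4 give

$$\|U_{k+1}+P\|_2\ge(1-\gamma)\|U_k+P\|_2.$$

So the chain never lands in $-\mathcal P$.

Suppose that it enters the open $\epsilon_0$-ball around $-P$. Put $\tilde U_k=-P^TU_k$ and stop at the first exit from the ball. By equations 2.4 and 4.11, $1/V(\tilde U_k)$ is a nonnegative supermartingale. Almost surely it is bounded, and the sum of $J(\tilde U_k)/V(\tilde U_k)^2$ before the exit is finite.

On a path that never exits, boundedness would keep $\tilde U_k$ in a compact set disjoint from $\mathcal P$. There $J$ has a positive minimum, so the sum would diverge. The chain therefore exits almost surely. Consequently it makes infinitely many visits to the compact set

$$\mathcal C=\{U:\operatorname{dist}(U,-\mathcal P)\ge\epsilon_0\}.$$

*Capture near $\mathcal P$.* Fix $0<r\le\epsilon_0$. Start within $r/3$ of some $P\in\mathcal P$, and stop when the distance from $P$ first reaches or exceeds $r$. One step at most triples this distance, because $|y^-|\le\|U-P\|$.

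By equation 4.10, and because $P$ is a fixed point, the stopped process $V(P^TU_k)$ is a nonnegative supermartingale. It starts at a value of at most $r^2/18$ and is at least $r^2/5$ on stopping. By the maximal inequality, the chain stays within $r$ of $P$ forever with probability at least $13/18$.

*Passage from $\mathcal C$ to $\mathcal P$.* Let $U\in\mathcal C$. The closure of its orbit under the maps $T_s$ is invariant, so it meets $\mathcal P$ by theorem 2. Some finite sequence of batches of support points thus takes $U$ to a distance less than $r/3$ from $\mathcal P$.

By continuity, the same holds for all initial points near $U$ and all samples near those chosen. Such samples have positive probability. Cover $\mathcal C$ by finitely many of these neighborhoods. Together with the capture estimate, this gives a $p>0$ such that, from every point of $\mathcal C$, the event

$$\mathcal E_r=\{\text{for some }P\in\mathcal P,\ \|U_k-P\|<r\text{ for all large }k\}$$

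has probability at least $p$.

By the Markov property, $\Pr(\mathcal E_r\mid U_0,\dots,U_k)\ge p$ at every visit to $\mathcal C$, and hence infinitely often. By Lévy's zero-one law, these conditional probabilities converge almost surely to the indicator of $\mathcal E_r$. Thus $\Pr(\mathcal E_r)=1$. Letting $r\to0$ along a sequence completes the proof. ∎

## 6 Rates and Examples

The asymptotic speed is controlled by the mass that the sources place near zero.

**Theorem 5.** *In the setting of theorem 4, suppose that $\Pr(s_j\le x)\ge c_1x^a$ for all $j$ and all small $x>0$, where $c_1>0$ and $a\ge0$. If $a>0$, then $k^{1/a}\|W_k-W_\infty\|$ is bounded in probability. If $a=0$, there is a $\lambda<1$ such that $\|W_k-W_\infty\|=O(\lambda^k)$ almost surely.*

**Proof.** We return to the normalization $R=1$ and let $c$ denote positive constants independent of $U$ and $k$. For $U$ near $I$, some entry satisfies $m_{ij}\ge\epsilon/(2n)$. With $\tau$ as in lemma 3 and a small fixed $\delta$, consider the event

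$$t_j/2\le\xi_j\le\tau_j,\qquad\xi_i\le\delta\epsilon,\qquad\xi_l\le\delta\quad(l\ne i,j).$$

It has probability at least $c\epsilon^a$. On it the sample is accepted, and

$$y_i\le n\delta\epsilon-\frac{t_j\epsilon}{4n}\le-\frac{t_j\epsilon}{8n}.$$

Therefore $J(U)\ge c\epsilon^{2+a}\ge cV(U)^{1+a/2}$ for $\epsilon\le\epsilon_0$, after decreasing $\epsilon_0$ if necessary.

Fix $P\in\mathcal P$ and $k_0$. Let $\mathcal A_k$ be the event that the chain is within $\epsilon_0$ of $P$ at all times from $k_0$ to $k$. Put $g_k=E\{V(P^TU_k);\mathcal A_k\}$. Equation 4.10 and Jensen's inequality give

$$g_{k+1}\le g_k-cg_k^{1+a/2}.$$

Thus $g_k=O(k^{-2/a})$ if $a>0$, and $g_k$ decays geometrically if $a=0$.

Markov's inequality, together with the Borel–Cantelli lemma when $a=0$, gives the stated rates on the event $\bigcap_k\mathcal A_k$. By theorem 4, the union of these events over $P$ increases to an event of probability one as $k_0\to\infty$. ∎

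Sources that vanish with positive probability, such as binary sources, have $a=0$ and are separated at a geometric rate. Uniform and exponential sources have $a=1$, which gives an error of order $1/k$.

The order $1/k$ cannot be improved by any method. Take uniform sources on $[0,\sqrt{12}]$, so that $z$ is uniform on the cube $Q[0,\sqrt{12}]^n$. The cubes for $Q$ and $Q'$ differ only within a distance $O(\|Q-Q'\|)$ of their boundaries. The corresponding laws of $N$ samples are thus at total variation distance $O(N\|Q-Q'\|)$.

Choose $\|Q-Q'\|=c/N$, with $c$ so small that this distance is at most $1/2$. The two sets of separating matrices are then $c/N$ apart. Under one of the two laws, any estimator therefore has error at least $c/(2N)$ with probability at least $1/4$. The online rule with $R>\sqrt{12n}$ uses $N=bk$ samples and attains this order.

## 7 Discussion

We have shown that the gradient rule for nonnegative ICA, run online with a constant learning rate, separates well-grounded sources from every initial point at which it can move at all. The sampling noise carries the iterates away from mixed stationary points such as equation 2.6. It vanishes at the solutions, so exact separation needs no annealing schedule.

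Independence entered only through the support of the accepted samples, lemma 3, and the lower bound on $J$ in theorem 5. All three survive multiplication of the sample law by a density bounded above and away from zero. The results therefore extend to uncorrelated unit-variance sources whose accepted samples have a law comparable in this sense to the independent case.

The rates are asymptotic. We give no bound on the time spent before capture, which may be long for large batches or small learning rates, and the cost need not decrease at each step. For sources with a gap just above zero, the threshold $\eta_0$ comes from a compactness argument and is not explicit. Finally, the analysis assumes exact whitening, as did that of Oja and Plumbley; the error of an estimated covariance matrix is not included in theorem 5.
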